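# AWGN Channel under Two-Level Time-Varying Amplitude Constraints: Polynomial Bounds on the Number of Optimal Shannon Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unit-variance AWGN channel whose input obeys an i.i.d. amplitude constraint that only the transmitter observes, causally. Its capacity is achieved by a distribution over Shannon strategies, and we bound the number of strategies that such a distribution uses. Let $A$ be the largest amplitude. When the constraint takes two values, every capacity achieving distribution has $O(A^6\log^{18}A)$ mass points, uniformly in the smaller amplitude. For on-off energy arrivals the bound improves to $O(A^2)$. For any finite number of amplitude values, the support has at least $cA^{4/3}$ points. All constants depend only on the probabilities of the amplitudes.

## I. Introduction

A transmitter that runs on harvested energy and has no battery can spend in each channel use only the energy that has just arrived. We model this by
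$$Y_k=X_k+N_k,\qquad |X_k|\le A_k,$$
where the $N_k$ are i.i.d. standard Gaussian. The constraints $A_k$ are i.i.d. and take the values $0\le a_1<\dots<a_M=A$ with positive probabilities $p_1,\dots,p_M$. The transmitter sees $A_k$ before choosing $X_k$, and the receiver never sees it. We ask how many code symbols an optimal scheme uses.

For a static constraint ($M=1$), Smith [2] proved that the optimal input has finite support. Dytso, Yagli, Poor and Shamai [3] made this quantitative with an $O(A^2)$ bound, obtained by counting zeros of an analytic function. Firdaus, Barletta and Dytso [4] proved a lower bound of order $A^{4/3}$. Fan, Zou, Gao and Wang [5] and Li [6] showed that the number of mass points is asymptotic to a constant times $A^{4/3}$. These works concern a scalar input.

For a time-varying constraint, Shannon's theorem [7] replaces the input by a *strategy* $(t_1,\dots,t_M)$, where $t_j$ is sent when the constraint is $a_j$. Ozel and Ulukus [1] derived the capacity in this way. Working with $M=2$, they stated that the optimal distribution of strategies has finite support [1, Theorem 2], with no bound on its size. The argument sketched there passes from infinitely many zeros to vanishing on all of $\mathbb C^2$. Analyticity does not justify this step, as $z_1-z_2$ shows; the same obstacle was noted for fading channels in [8]. The later survey [9, Section II-B] describes the support as having Lebesgue measure zero and its finiteness as an experimental observation. We therefore do not assume finiteness. We know of no earlier upper bound on the support size.

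Two features separate this problem from the static one:

1. Mass points solve a system of transcendental equations, whose solution set could contain a curve.
2. The mutual information density is not entire, so zeros cannot simply be counted in a large disc.

Let $\mathcal S_{F^*}$ be the support of any capacity achieving distribution $F^*$. For two amplitude levels we prove
$$cA^{4/3}\le|\mathcal S_{F^*}|\le c'(A+2)^6\log^{18}(A+2),$$
where $c,c'>0$ depend only on $p_1$. For on-off arrivals ($a_1=0$) we reduce the upper bound to $O((A+2)^2)$. The lower bound holds for every finite $M$. For $M\ge3$ we do not bound the full support from above.

The upper bound is the main contribution. Each optimality equation prescribes the value of one entire function $u$ at one coordinate of the strategy. We show that the relevant components of the sublevel sets of $|u|$ lie in a disc of radius $O(A\log^3A)$. This lets us eliminate both coordinates by a resultant, which is a function of $t_2-t_1$ alone, and count its zeros. The lower bound adapts the method of [4], [5].

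## II. Time-Varying Amplitude Constraints

Logarithms are natural, $\phi$ is the standard Gaussian density, $h$ is differential entropy, and $p=\min_jp_j$. Unless stated otherwise, constants depend only on $p_1,\dots,p_M$.

### A. The Extended Input Channel

A strategy $t\in\mathcal T=\prod_j[-a_j,a_j]$ produces the output density $f_t(y)=\sum_jp_j\phi(y-t_j)$. The capacity is $C=\max_FI_F(T;Y)$, where $F$ ranges over distributions on $\mathcal T$. We use the standard optimality condition, which does not involve analytic continuation.

**Theorem 1** ([1, Theorem 1]). *Let $F^*$ be optimal, with output density $f$. Then $\iota(t):=D(f_t\|f)\le C$ on $\mathcal T$, with equality on $\mathcal S_{F^*}$.*

We have $I_F(T;Y)=h(Y)-\int h(f_t)\,dF(t)$, and entropy is strictly concave. Hence all optimal distributions have the same output density $f$, which is even. Moreover $f=\phi*\mu$, where $\mu=\sum_jp_j\,\mathrm{Law}(T_j)$ is a symmetric probability measure on $[-A,A]$. The set
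$$\mathcal S=\{t\in\mathcal T:\iota(t)=C\}$$
satisfies $\mathcal S=-\mathcal S$ and contains every $\mathcal S_{F^*}$. With $\psi=-\phi*\log f$,
$$\iota(t)=\sum_jp_j\psi(t_j)-h(f_t).\tag{1}$$

### B. Analytic Preliminaries

Write $f=\phi P$, where $P(y)=\int e^{xy-x^2/2}d\mu(x)$, and put $v=P'/P$. On the real line $v(y)=\mathbb E[X|Y=y]$ and $v'(y)=\mathrm{Var}(X|Y=y)$, so $|v|\le A$ and $0\le v'\le A^2$. Define
$$m(z)=\int_{\mathbb R}\phi(y-z)v(y)\,dy,\qquad u(z)=z-m(z).\tag{2}$$
Both functions are entire, odd, and real on $\mathbb R$. On $\mathbb R$ we have $u=\psi'$ and $u'\le1$. On $\mathbb C$,
$$|m(z)|\le Ae^{(\operatorname{Im}z)^2/2}.\tag{3}$$

We use two classical facts [11].

*Jensen's bound.* Let $\Phi$ be holomorphic with $|\Phi|\le M_1$ in a bounded simply connected domain $V$. Let $z_0\in V$ and let $Q\subset V$ be compact. Then $\Phi$ has at most $c\log(M_1/|\Phi(z_0)|)$ zeros in $Q$. The constant depends only on the shape of $(V,Q,z_0)$ and not on its scale.

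*Milloux's bound.* Let $\Phi$ be holomorphic with $|\Phi|\le M_1$ on $|\tau|\le r$. Suppose $|\Phi|\le M_0\le M_1$ on a path from $0$ to the circle $|\tau|=r$. Then $|\Phi|\le M_0^\beta M_1^{1-\beta}$ on $|\tau|\le r/2$, where $\beta\in(0,1)$ is absolute.

### C. Two Amplitude Levels

For $M=2$, (1) becomes
$$\iota(t)=p_1\psi(t_1)+p_2\psi(t_2)-g(|t_2-t_1|)-h(\phi),\tag{4}$$
where $g(d)=I(Z;dZ+N)$ and $Z$ is Bernoulli($p_2$). By the I-MMSE identity [10], for $d>0$,
$$G(d):=g'(d)=p_1p_2\,d\,\theta(d),\qquad \theta(d)=\int\frac{\phi(y)\phi(y-d)}{p_1\phi(y)+p_2\phi(y-d)}\,dy.$$
Here $p_1p_2\theta(d)$ is the minimum mean square error of $Z$, so $\theta$ is nonincreasing. Substituting $y=d/2+\ell/d$ gives
$$G(d)=p_1p_2e^{-d^2/8}\int_{\mathbb R}\phi(\ell/d)\kappa(\ell)\,d\ell,\qquad \kappa(\ell)=\frac1{2\sqrt{p_1p_2}\cosh\frac{\ell-\ell_0}2},\tag{5}$$
with $\ell_0=\log(p_1/p_2)$. In the sector $U=\{d\ne0:|\arg d|<\pi/4\}$ we have $|\phi(\ell/d)|\le\phi(0)$. Also $\int\kappa=\pi/\sqrt{p_1p_2}$. Thus $G$ is holomorphic in $U$, and
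$$|G(d)|\le\sqrt{\pi p_1p_2/2}<1,\qquad d\in U.\tag{6}$$

Points of $\mathcal S$ maximize (4). Hence every $t\in\mathcal S$ with $d=t_2-t_1>0$ satisfies both of the following:
$$\begin{aligned}t_1&=\pm a_1\quad\text{or}\quad p_1u(t_1)=-G(d),\\ t_2&=\pm a_2\quad\text{or}\quad p_2u(t_2)=G(d).\end{aligned}\tag{7}$$

## III. Support Size with Causal Information at the Transmitter

We take $M=2$ in Sections III-A to III-C and return to general $M$ in Section III-D.

### A. Strategies Near the Diagonal

Our zero count deteriorates at the vertex of $U$, so we treat small $d$ first. Let $t\in\mathcal S$ and $d=t_2-t_1>0$.

Suppose that $|t_1|<a_1$. Since $(t_1,t_1)\in\mathcal T$, we have $\iota(t_1,t_1)\le\iota(t)$. By (7), $u(t_1)=-p_2d\,\theta(d)$. The monotonicity of $\theta$ and the bound $u'\le1$ now give
$$\tfrac12p_1p_2d^2\theta(d)\le g(d)\le p_2\big(\psi(t_2)-\psi(t_1)\big)\le p_2d^2\big(\tfrac12-p_2\theta(d)\big).$$
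Hence $\theta(d)\le1/(1+p_2)$. On the other hand, $\theta(d)=\mathbb E[1/(p_1+p_2e^{dN+d^2/2})]\ge1/(p_1+p_2e^{d^2})$ by convexity. It follows that $d^2\ge\log2$.

So if $d^2<\log2$, then $t_1=\pm a_1$. In that case either $t_2=\pm a_2$, or $d$ is a zero of
$$\Psi(d)=G(d)-p_2u(t_1+d).$$
Put $W(d)=e^{d^2/2}(G'(d)-p_2)$. By (2),
$$e^{d^2/2}\Psi'(d)=W(d)+p_2\int e^{yd}\phi(y)v'(t_1+y)\,dy.\tag{8}$$
Every even derivative of the integral is nonnegative. We show that some even derivative of $W$ is positive at zero.

By (5), $\Gamma(d):=e^{d^2/8}G(d)=p_1p_2\,d\,\mathbb E\kappa(dN)$. This extends to a smooth odd function on $\mathbb R$. Its Taylor coefficient of order $2k+1$ is $p_1p_2(2k-1)!!\,\kappa^{(2k)}(0)/(2k)!$.

The poles of $\kappa$ nearest the origin are $\ell_0\pm\pi i=\rho e^{\pm i\alpha}$, where $0<\alpha<\pi$. Their residues are $\mp i/\sqrt{p_1p_2}$. Subtracting the two principal parts shows that the coefficient of $d^{2k}$ in $\Gamma'$ is, as $k\to\infty$,
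$$b_k\big(\sin((2k+1)\alpha)+o(1)\big),\qquad b_k=2\sqrt{p_1p_2}\,(2k+1)!!\,\rho^{-2k-1}.\tag{9}$$
Now $W=e^{3d^2/8}(\Gamma'-\tfrac d4\Gamma)-p_2e^{d^2/2}$, and $1+\sum_{l<k}b_l=o(b_k)$. So the coefficient of $d^{2k}$ in $W$ also has the form (9).

The sine in (9) tends to $\sin\alpha>0$ along a subsequence. We can therefore fix $k$ and $\delta\in(0,\sqrt{\log2})$, depending only on $p_1$, such that $W^{(2k)}>0$ on $[0,\delta]$. By (8) and Rolle's theorem, $\Psi$ has at most $2k+1$ zeros in $(0,\delta)$. This proves the following.

**Lemma 1.** *For $M=2$ there is $\delta>0$, depending only on $p_1$, such that $\mathcal S$ has $O(1)$ points with $0<t_2-t_1<\delta$.*

### B. Sublevel Sets of $u$

In this subsection $\mu$ is any symmetric probability measure on $[-A,A]$, and all constants are absolute. Fix $K\ge1$ and put
$$B=A+K+2,\qquad R=c_0B\log^3B,\qquad \Delta=\frac R{12\log R}.\tag{10}$$
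Since $\log R\le(4+\log c_0)\log B$, a large absolute $c_0$ makes $R/(B\log^3R)$ exceed any prescribed constant. In particular, $A,K\le R/100$.

We show by contradiction that no component of $\{|u|<K\}$ meets both $[-A,A]$ and $\{|z|\ge9R\}$. Otherwise there is a path between these sets on which $|u|<K$. The map $z\mapsto|\operatorname{Re}z|+i|\operatorname{Im}z|$ preserves $|u|$, so we may take the path in the closed first quadrant. Stop it when it first reaches the top or the right side of $[0,5R]\times[0,7R]$, and call it $\gamma$. We will use the triangles
$$\triangle(w)=\{y:0\le\operatorname{Im}y\le\operatorname{Im}w-|\operatorname{Re}(y-w)|\}.$$

*Step 1: the poles of $v$.* Since $|P(y)|\le P(0)e^{A|y|}$, Jensen's formula shows that $P$ has at most $eAr$ zeros in $|y|\le r$. None is real. As $P$ is even, Hadamard's factorization gives $v(y)=\sum2y/(y^2-\zeta^2)$, summed over the pairs $\pm\zeta$ of zeros. Splitting the sum at $|\zeta|=2|y|$ yields
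$$|v(y)|=O\left(A+\frac{A|y|}{\operatorname{dist}(y,P^{-1}(0))}\right).\tag{11}$$

*Step 2: if $z\in\gamma$, then $P$ has no zero in $\triangle(z-i\Delta)$.* Suppose there is such a zero. It contributes a very large residue to $m(z)$. We rule out cancellation by an interpolation argument in the manner of Turán's power sum method.

There are at most $R^2$ zeros in $|y|\le16R$. So we can choose $L\in(13R,13R+1)$ and $H\in(\operatorname{Im}z,\operatorname{Im}z+1)$ such that the top and the vertical sides of $[-L,L]\times[0,H]$ are at distance at least $R^{-3}$ from all zeros.

Let $z+\xi_1,\dots,z+\xi_n$ be the zeros inside this rectangle, with multiplicity. Then $1\le n=O(AR)$, $n\le R^2$, and $|\xi_k|\le24R$. Put $b_k=e^{-\xi_k^2/2}$, numbered so that $b=|b_1|$ is the largest modulus. The assumed zero has $|\operatorname{Im}\xi|\ge\Delta+|\operatorname{Re}\xi|$, so
$$b\ge e^{\Delta^2/2}.\tag{12}$$

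For $|\tau|\le1/R$, replace the segment $[-L,L]$ in the integral for $m(z+\tau)$ by the other three sides of the rectangle. On these sides $|\phi(y-z-\tau)|=O(1)$, and $|v|\le R^{O(1)}$ by (11). The real tails contribute $O(A)$. By the residue theorem,
$$\big|m(z+\tau)-i\sqrt{2\pi}\,e^{-\tau^2/2}S(\tau)\big|\le R^{O(1)},\qquad S(\tau)=\sum_kb_ke^{\xi_k\tau}.$$
Since $|m|\le10R$ on $\gamma$, we get $|S|\le R^{O(1)}$ on a path from $0$ to $|\tau|=1/R$. On the whole disc, $|S|\le e^{24}nb$. Milloux's bound gives $|S|\le R^{O(1)}b^{1-\beta}$ for $|\tau|\le1/(2R)$. By Cauchy's estimate,
$$\Big|\sum_kb_k\xi_k^l\Big|=|S^{(l)}(0)|\le R^{O(n)}b^{1-\beta},\qquad0\le l<n.\tag{13}$$

Choose a circle centered at $\xi_1$, with radius in $[1/R,2/R]$, at distance at least $R^{-4}$ from every $\xi_k$. Let $\omega(\eta)=\prod_k(\eta-\xi_k)$. For $\eta$ on the circle,
$$\sum_k\frac{b_k}{\eta-\xi_k}=\frac1{\omega(\eta)}\sum_kb_k\Pi_\eta(\xi_k),\qquad \Pi_\eta(\xi)=\frac{\omega(\eta)-\omega(\xi)}{\eta-\xi}.$$
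The polynomial $\Pi_\eta$ has degree less than $n$ and coefficients bounded by $R^{O(n)}$. Also $|\omega(\eta)|\ge R^{-4n}$. By (13), the left side has modulus at most $R^{O(n)}b^{1-\beta}$.

Multiply it by $e^{\eta^2/2}$, whose modulus on the circle is $O(1/b)$, and integrate around the circle. Each enclosed $\xi_k$ contributes the residue $b_ke^{\xi_k^2/2}=1$, and $\xi_1$ is enclosed. Hence $1\le R^{O(n)}b^{-\beta}$. With (12) this gives $\Delta^2=O(AR\log R)$, that is, $R=O(A\log^3R)$. This contradicts the choice of $c_0$.

*Step 3: if $z\in\gamma$ and $w\in\triangle(z-2i\Delta)$, then $|m(w)|\le R/100$.* By Step 2, $P$ has no zero in $\triangle(w+i\Delta)$ or in its complex conjugate. Put $L=\operatorname{Im}w+\Delta/2$. In the integral for $m(w)$, replace $[\operatorname{Re}w-L,\operatorname{Re}w+L]$ by the two segments that join its endpoints to $w$.

No pole is crossed, and the segments are at distance at least $\Delta/3$ from all poles. So $|v|=O(AR/\Delta)$ on them. They are parametrized by $y-w=s(\pm L-i\operatorname{Im}w)$ with $0\le s\le1$, and there $\operatorname{Re}(y-w)^2\ge s^2L\Delta/2$. The integral of $|\phi(y-w)|$ over them is thus $O(\sqrt{L/\Delta})$. The real tails contribute at most $A$. Therefore
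$$|m(w)|=O\big(A(R/\Delta)^{3/2}\big)=O(A\log^{3/2}R),$$
which is at most $R/100$ for large $c_0$.

*Step 4: the contradiction.* If $\gamma$ ends at a point $z$ on the top side, then $\triangle(z-2i\Delta)$ contains $[0,R]^2$. This square contains a point $w\in\gamma$ with $|w|=R$. There $|m(w)|\ge R-K$, contrary to Step 3.

So $\gamma$ ends on the right side, and it crosses the half-strip $V=\{R<\operatorname{Re}z<5R,\ \operatorname{Im}z>0\}$. It avoids the base of $V$, where $u(x)\ge x-A>K$, and it separates the base from infinity. Let $V_0$ be the union of the bounded components of $V\setminus\gamma$.

As in the proof of Lindelöf's theorem on asymptotic values, consider the product
$$q(z)=\frac{m(z)}z\cdot\frac{u(z)}z,$$
whose factors sum to one. In the strip $R<\operatorname{Re}z<5R$ we have $|q|<1/8$ wherever $|m|\le R/100$ or $|u|\le R/100$. This includes $\gamma$ and the real axis. Define $s=\max(0,\log(8|q|))$ on $V_0$, and $s=0$ on the rest of the strip. Then $s$ is continuous and subharmonic in the strip, and $s=O(R^2)$ by (3).

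Move upward from $3R$ to the first point of $\gamma$. Along this segment $|m(z)/z|$ passes from at most $0.01$ to at least $0.99$, so it equals $1/2$ at some $z_0\in V_0$. There $|q|\ge1/4$ and $s(z_0)\ge\log2$.

Every point of $V_0$ lies vertically below a point of $\gamma$. By Step 3, $s$ vanishes at that point unless it is within $2\Delta$ of the highest such point of $\gamma$. So each vertical line meets $\{s>0\}$ in a set of length at most $2\Delta$. Consequently $\{s>0\}$ occupies at most a fraction $1/\pi$ of any disc of radius $4\Delta$ in the strip.

By the mean value inequality, the maximum of $s$ on such a disc is at least $\pi$ times its value at the center. Starting from $z_0$, we can apply this $\lfloor3\log R\rfloor$ times while moving a distance at most $R$. We reach a point where $s\ge R^3(\log2)/\pi$, which contradicts $s=O(R^2)$. We have proved the following.

**Lemma 2.** *There is an absolute $c_0$ such that, for every symmetric probability measure $\mu$ on $[-A,A]$ and every $K\ge1$, each component of $\{|u|<K\}$ that meets $[-A,A]$ lies in $|z|<9R$, with $R$ as in (10).*

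### C. The Upper Bound

Take $K=1/p$, and let $\Omega$ be the union of the components in Lemma 2. Each component is bounded and has $|u|=K$ on its boundary, so $u$ maps it properly onto the disc $|\lambda|<K$. Hence every $\lambda$ in this disc has the same number $n$ of preimages in $\Omega$, counted with multiplicity. Symmetric polynomials in these preimages are holomorphic in $\lambda$.

We have $u(R)\ge1$, and $\log|u|\le O(R^2)$ on $|z-R|<20R$ by (3). Jensen's bound for the zeros of $u$ gives
$$n=O(R^2).$$

For $d\in U$, form two lists of $n+2$ complex numbers:

- $\mathcal X(d)$ consists of $a_1$, $-a_1$, and the preimages in $\Omega$ of $-G(d)/p_1$.
- $\mathcal Y(d)$ consists of $a_2$, $-a_2$, and the preimages in $\Omega$ of $G(d)/p_2$.

The lists are well defined by (6), and all their entries have modulus less than $9R$. The normalized resultant
$$\Phi(d)=\prod_{x\in\mathcal X(d)}\ \prod_{y\in\mathcal Y(d)}\frac{d+x-y}{\sqrt2\,(d+18R)}$$
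is symmetric in each list, so it is holomorphic in $U$. Since $\sqrt2\,|d+18R|\ge|d|+18R$ in $U$, we have $|\Phi|\le1$. At $d_0=36R$ every factor has modulus at least $1/5$, so
$$|\Phi(d_0)|\ge5^{-(n+2)^2}.\tag{14}$$

Let $t\in\mathcal S$ with $d=t_2-t_1>0$. By (6) and (7), $t_1\in\mathcal X(d)$ and $t_2\in\mathcal Y(d)$. Hence $\Phi(d)=0$.

If $l$ points of $\mathcal S$ share the difference $d$, this zero has order at least $l$. To see this, work near $d$ and group the entries of each list by their limits at $d$. The partial product belonging to a pair of groups is holomorphic. Each of the $l$ points makes a different partial product vanish.

Now take any $J$ distinct points of $\mathcal S$ with differences $d_1,\dots,d_J\in[\delta,2A]$, where $\delta$ comes from Lemma 1. The function $\Phi(\sqrt s)$ is bounded by one in $\operatorname{Re}s>0$. Dividing out its Blaschke factors gives
$$|\Phi(d_0)|\le\prod_{k=1}^J\frac{d_0^2-d_k^2}{d_0^2+d_k^2}\le e^{-J\delta^2/d_0^2}.$$
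By (14), $J\le(n+2)^2d_0^2\,\delta^{-2}\log5=O(R^6)$.

Lemma 1 covers $0<t_2-t_1<\delta$, and the symmetry $\mathcal S=-\mathcal S$ covers $t_2<t_1$. Finally, if $(x,x)\in\mathcal S$, then $x$ maximizes $\psi$ on $[-a_1,a_1]$. So $x=\pm a_1$ or $u(x)=0$, which leaves at most $n+2$ points. This establishes our main result.

**Theorem 2.** *Let $M=2$ and $0\le a_1<a_2=A$. Every capacity achieving distribution satisfies*
$$|\mathcal S_{F^*}|\le|\mathcal S|\le c'(A+2)^6\log^{18}(A+2),$$
*where $c'$ depends only on $p_1$.*

### D. The Lower Bound

Let $M$ be any finite number and let $A$ be large. We follow the scheme used for the static channel in [4] and [5, Lemma 3.1]: a weighted energy estimate shows that $f$ is nearly flat, and flatness excludes long gaps in the support. The density bounds and the final test function follow [5]. The additional ingredient is Step 1, which extracts an approximate scalar optimality condition from Theorem 1.

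Put $a_0=0$ and choose $j$ with $a_j-a_{j-1}\ge A/M$. Let $J=(a_{j-1},a_j)$ and $L=|J|/5$. Fix $x_0$ in the middle fifth of $J$, and let $I=[x_0-L,x_0+L]$.

*Step 1: a local optimality condition.* Let $t\in\mathcal S$. A coordinate of $t$ that lies in $J$ may be moved anywhere in $J$ without leaving $\mathcal T$. If two coordinates in $J$ were different, $f_t$ would be a proper convex combination of the two densities obtained by moving either one onto the other. Strict convexity of $D(\cdot\|f)$ would then contradict Theorem 1. So $t$ takes at most one value in $J$.

Every $x\in I\cap\operatorname{supp}\mu$ is a coordinate of some $t\in\mathcal S_{F^*}$. Obtain $t'$ by moving all coordinates equal to $x$ to a point $x'\in I$. Let $Z$ indicate that the state is one of those moved. Under either strategy,
$$h(Y)=h(Y|Z)+H(Z)-H(Z|Y),$$
and the first two terms are the same for $t$ and $t'$.

Under $t$, the test $|Y-x|<L/2$ recovers $Z$ with error probability at most $e^{-L^2/8}$. Fano's inequality gives $H(Z|Y)\le2e^{-L^2/16}$. Hence $\iota(t')\le\iota(t)$ implies $\psi(x')-\psi(x)\le2p^{-1}e^{-L^2/16}$.

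Put $\psi_0=\max_I\psi$, $\tilde\mu=e^{\psi_0}\mu$ and $\tilde f=e^{\psi_0}f$. Then
$$\phi*\log\tilde f\ge0\ \text{ on }I,\qquad \phi*\log\tilde f=O(e^{-L^2/16})\ \text{ on }I\cap\operatorname{supp}\mu.\tag{15}$$

*Step 2: density bounds.* We have $\psi\ge0$, and both $C$ and $h(f_t)$ are $O(\log A)$. So (1) and Theorem 1 give $0\le\psi_0=O(\log A)$. Thus $\tilde\mu$ has total mass $L^{O(1)}$. Translate so that $x_0=0$. Then $|\log\tilde f(y)|=O(L^2+y^2)$ on $\mathbb R$.

Since $(\log f)''\ge-1$, we have $\log\tilde f\le\phi*\log\tilde f+1/2$. By (15), $\tilde f\le e$ on $I\cap\operatorname{supp}\mu$. Hence $\tilde\mu$ has mass $O(1)$ on each unit subinterval of $I$. With $\nu=(\tilde\mu-dx)|_I$, it follows that $\phi*\nu=O(1)$ on $\mathbb R$ and
$$\tilde f=1+\phi*\nu+O(e^{-cL^2})\qquad\text{on }|y|\le L/2.\tag{16}$$

For $|y|\le L/2$, (15) and concavity of the logarithm give $(\phi*\phi*\tilde\mu)(y)\ge1$. For a suitable constant $r$, the mass outside $[y-r,y+r]$ contributes at most $1/2$ to this. So $\tilde\mu([y-r,y+r])\ge1/2$. Together with (16), this shows that $\tilde f$ lies between two positive constants on $|y|\le L/2$.

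*Step 3: flatness.* Call a quantity *negligible* if it is $O(e^{-cL^{2/3}})$ for some $c>0$. Norms below are in $L^2(\mathbb R)$. Put $\alpha=L^{-1/3}$, $w(x)=1/\cosh(\alpha x)$ and $\eta=w\nu$. The total variation of $\eta$ is $O(L)$. Define
$$e_\sigma(y)=\int\phi(y-x)\left(\frac{w(x)}{w(y)}\right)^\sigma d\eta(x),\qquad\sigma=0,\pm1.$$
We claim that, for every small fixed $\varepsilon>0$,
$$\|e_{\pm1}-e_0\|\le O(\varepsilon)\|e_0\|+\text{negligible}.\tag{17}$$

For real $a$ and complex $|z|\le1/2$, we have $|\cosh(a+z)/\cosh a-1|\le\sqrt e-1<2/3$. Cauchy's estimate gives $|(w^{\pm1})^{(k)}|\le3\,k!\,(2\alpha)^kw^{\pm1}$. Expand $(w(x)/w(y))^{\pm1}$ in powers of $x-y$ through degree $n-1$, where $n=\lceil\varepsilon^2L^{2/3}\rceil$. The $k$th coefficient has modulus at most $3(2\alpha)^k$.

The remainder is at most $3(2\alpha|x-y|)^ne^{\alpha|x-y|}$. Since $\alpha\sqrt n\le2\varepsilon$, it contributes $O(L)\,(O(\varepsilon))^n$ in norm, which is negligible.

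For $k<n$, the Fourier transform of $x^k\phi(x)$ has modulus
$$|\mathbb E(\xi+iN)^k|\,e^{-\xi^2/2}\le(|\xi|+\sqrt n)^ke^{-\xi^2/2}.$$
The factor $(|\xi|+\sqrt n)^k$ is at most $(2\sqrt n)^k$ for $|\xi|\le\sqrt n$, and at most $(2\sqrt n)^ke^{\xi^2/4}$ otherwise. By Plancherel's theorem,
$$\|(x^k\phi)*\eta\|\le(2\sqrt n)^k\big(\|e_0\|+O(Le^{-n/4})\big).$$
Multiplying by $3(2\alpha)^k$ and summing over $1\le k<n$ proves (17).

Next, $we_1=\phi*(w^2\nu)$, so (15) gives
$$\int e_1\,w\log\tilde f\,dy=\int w^2\,(\phi*\log\tilde f)\,d\nu\le O(Le^{-L^2/16}).\tag{18}$$
Let $\rho=(\log\tilde f)/(\tilde f-1)$ on $|y|\le L/2$, extended by continuity where $\tilde f=1$, and let $\rho=1$ elsewhere. By Step 2, $\rho$ lies between two positive constants. Since $e_{-1}=w\,(\phi*\nu)$, (16) and the decay of $w$ show that $\|w\log\tilde f-\rho e_{-1}\|$ is negligible. Substituting this and (17) into (18) yields
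$$c\|e_0\|^2\le O(\varepsilon)\|e_0\|^2+(1+\|e_0\|)\cdot\text{negligible}.$$
Fixing $\varepsilon$ small, we obtain $\|\phi*\eta\|=\|e_0\|\le e^{-c_1L^{2/3}}$ for some $c_1>0$ and all large $L$.

*Step 4: gaps.* Take a nonzero real Schwartz function $\chi_0$ with Fourier support in $[-1/2,1/2]$. Choose $b>0$ so large that $\chi(x)=(b^2-x^2)\chi_0(x)^2$ has positive integral. Put $\lambda=\sqrt{c_1}L^{1/3}$. By Plancherel's theorem,
$$\Big|\int\chi(\lambda x)\,d\eta(x)\Big|\le e^{\lambda^2/2}\,\|\chi(\lambda\,\cdot)\|\,\|e_0\|,$$
which is negligible. On the other hand, $\lambda\int_I\chi(\lambda x)w(x)\,dx\to\int\chi>0$. Hence $\int_I\chi(\lambda x)w(x)\,d\tilde\mu(x)>0$. Since $\chi\le0$ outside $[-b,b]$, the measure $\mu$ has a support point within $b/\lambda$ of $x_0$.

These estimates are uniform in $x_0$, which ranges over an interval of length $L$. So $\mu$ has at least $cL^{4/3}$ support points in $J$. By Step 1, each point of $\mathcal S_{F^*}$ supplies at most one of them. Decreasing $c$ to cover bounded $A$, we obtain the following theorem.

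**Theorem 3.** *For every finite $M$ and all $0\le a_1<\dots<a_M=A$, the support of every capacity achieving distribution has at least $cA^{4/3}$ points, where $c>0$ depends only on $p_1,\dots,p_M$.*

## IV. On-Off Energy Arrivals

Let $M=2$, $a_1=0$ and $a_2=A=\sqrt E$, where $E$ is the energy of an arrival. By (7), every $(0,d)\in\mathcal S$ with $0<d<A$ gives a zero of
$$\Psi(d)=G(d)-p_2u(d).$$
No elimination is needed here. We count zeros scale by scale, using the fact that $u$ is odd while the leading term of $G$ at infinity is even.

We first continue $G$ past the imaginary axis. The poles of $\kappa$ lie on the line $\operatorname{Re}\ell=\ell_0$. For $|\vartheta|\le\pi/3$ and $|\arg d-\vartheta|<\pi/4$, take the integral in (5) along $\ell=\ell_0+se^{i\vartheta}$, $s\in\mathbb R$. On this line,
$$|\kappa(\ell)|=O(e^{-|s|/4}),\qquad \operatorname{Re}\frac{\ell^2}{d^2}\ge-\frac{\ell_0^2+2|\ell_0s|}{|d|^2}.$$
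For $|d|^2>8|\ell_0|+1$ the integrand is therefore $O(e^{-|s|/8})$. By Cauchy's theorem, these integrals agree where their domains overlap. They continue $G$ holomorphically to all such $d$ with $|\arg d|<7\pi/12$. By dominated convergence, uniformly in this sector,
$$e^{d^2/8}G(d)\to\sqrt{\pi p_1p_2/2}\qquad\text{as }|d|\to\infty.\tag{19}$$

Choose $r_0\ge1$ large, depending only on $p_1$. For $r\ge r_0$, (19) gives $\operatorname{Re}G(ir)\ge1$. Since $u(ir)$ is purely imaginary, $|\Psi(ir)|\ge1$. On the domain
$$V_r=\{r/2<|d|<3r,\ |\arg d|<7\pi/12\},$$
(3) and (19) give $\log|\Psi|\le O(r^2+\log(A+2))$. By Jensen's bound, $\Psi$ has $O(r^2+\log(A+2))$ zeros in $[r,2r]$. Summing over $r=2^kr_0\le A$ gives $O((A+2)^2)$ zeros in $[r_0,A]$.

Jensen's bound on the fixed domain $V_{r_0}\cup(U\cap\{|d|<3r_0\})$ gives $O(\log(A+2))$ zeros in $[\delta,r_0]$. Lemma 1 covers the points with $0<d<\delta$. Adding the mirror images and the values $d=0,\pm A$ proves the following.

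**Theorem 4.** *For on-off arrivals with energy $E>0$ and arrival probability in $(0,1)$, every capacity achieving distribution satisfies*
$$cE^{2/3}\le|\mathcal S_{F^*}|\le c'(1+E),$$
*where $c,c'>0$ depend only on the arrival probability.*

The lower bound is Theorem 3 with $A=\sqrt E$.

## V. Conclusion

For the AWGN channel with a two-level i.i.d. amplitude constraint known causally at the transmitter, we showed that the number of optimal Shannon strategies grows at least as $A^{4/3}$ and at most as $A^6\log^{18}A$. For on-off arrivals the upper bound is quadratic in $A$. The lower bound holds for any finite number of levels. The exponents do not match, and we leave the exact growth rate open. Our elimination argument uses the fact that $h(f_t)$ depends on a single difference of coordinates, so it does not decide whether the support is finite for three or more levels.
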